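# Multitape Turing Computation with Two Configuration Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the simulation by Carmantini, beim Graben, Desroches & Rodrigues [1] from one tape to any number of tapes, in almost linear time and with no change of architecture. Their networks keep the whole state in two neurons and iterate a piecewise affine map with diagonal branches. By way of one tape, they take $O(T^2)$ iterations for $T$ steps of a multitape machine. Working in exact arithmetic, with the input encoded in the initial state, we show that $O(T\log T)$ iterations suffice with weights in $\mathbb Q(\sqrt2)$. For rational weights we prove a dichotomy in the group of admissible slopes, assumed to contain the base of the input code. If the group is cyclic, quadratic time is optimal in the worst case. For every other such group, $T^{1+o(1)}$ iterations suffice.

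## 1 Introduction

This work asks how fast the Recurrent Artificial Neural Networks (R-ANNs) of [1] can compute. Siegelmann and Sontag [2] simulate a multitape Turing Machine in linear time, using separate analog neurons for each half of each tape. The networks of [1] store everything in two units, which hold the coordinates of a Nonlinear Dynamical Automaton (NDA) on the unit square. These units communicate only through the choice of a branch, so neither value is ever fed into the other. Like the earlier planar simulations [3, 4] and the later ones in [5, 6], the construction treats the coordinates as two stacks. A multitape machine is then handled by reduction to one tape. This squares its running time [7], and the reduction is optimal [8]. We know of no earlier subquadratic bound for NDAs.

We show that the quadratic cost comes from using a single numerical base, and that the architecture does not require it. There are two constructions. The first uses a pair of conjugate quadratic irrationals as slopes, and gives time $O(T\log T)$. The second uses multiplicatively independent rational slopes, and gives time $T^{1+o(1)}$. Conversely, an NDA with rational parameters whose slopes and input base are powers of one integer needs quadratic time for a linear-time language. The dividing line resembles the one in Cobham's theorem [9], although that theorem is not used.

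Our recursive schedule follows Hennie and Stearns [10] and Pippenger and Fischer [11]. Their simulators have two tapes, that is, four stacks, as does the recent $O(T\log T/\log\log T)$ simulator of [12]. The first construction borrows the bounded-conjugate argument for Pisot expansions [13] and the associated planar map [14]. The lower bound is a cut-and-paste argument in the tradition of [8, 15]. The new ingredient is the use of arithmetic to move a block of symbols past another block without passing it through the finite control at every position.

## 2 Methods

Our mapping has two stages. A multitape machine is first translated into a program for two real registers, and the program is then turned into an NDA and its R-ANN. This section fixes the models and carries out the second stage. We write $\log n$ for $\lceil\log_2 n\rceil$ and $w^{\mathrm{rev}}$ for the reversal of a word $w$. Stack contents are written top first.

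### 2.1 Multitape machines

Fix an integer $g\ge4$. Inputs are words over $\{1,\dots,g-1\}$, and $0$ is the blank. A tape can be split into two stacks, so, up to a constant factor in time, we regard a deterministic multitape machine $M$ as a machine with $s$ stacks. Each stack has a permanent bottom marker. In one step, $M$ reads the top symbols and pushes or pops at most one symbol on each stack. The input $w$ starts on the first stack, and a halted machine idles. We let $T$ be the maximum of $2$, $|w|$ and the running time on $w$. Implied constants may depend on $M$ and on the admissible slopes.

### 2.2 Gödel codes and Nonlinear Dynamical Automata

The Gödel code of a digit string in base $P$ is

$$\psi_P(d_1d_2\dots)=\sum_{k\ge1}d_kP^{-k}.$$

An NDA is a map $\Phi$ of $[0,1)^2$ to itself, with a finite partition into cells $[\xi_i,\xi_{i+1})\times[\eta_j,\eta_{j+1})$ on which

$$\Phi(x,y)=\big(\lambda_x^{i,j}x+a_x^{i,j},\ \lambda_y^{i,j}y+a_y^{i,j}\big).\tag{1}$$

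We call the $\lambda$ *slopes*, the $a$ *offsets* and the $\xi,\eta$ *thresholds*. Some cells are designated accepting or rejecting, and $\Phi$ is the identity on them. On input $w$ the orbit starts at $(0,\psi_g(w))$. The NDA *simulates* $M$ if, on every input, it reaches such a cell exactly when $M$ halts, with the same verdict.

The R-ANN of [1] has two configuration units $c_x,c_y$, a layer of Heaviside units and a layer of ramp units. For $k\in\{x,y\}$, one pass through the layers computes

$$
\begin{aligned}
b_x^i&=H(c_x-\xi_i),\qquad b_y^j=H(c_y-\eta_j),\\
t_k^{i,j}&=R\Big(\lambda_k^{i,j}c_k+a_k^{i,j}-\omega+\tfrac{\omega}{2}\big(b_x^i-b_x^{i+1}+b_y^j-b_y^{j+1}\big)\Big),\\
c_k&\leftarrow R\Big(\sum_{i,j}t_k^{i,j}\Big).
\end{aligned}\tag{2}
$$

Here $H$ is the indicator of $[0,\infty)$, $R(z)=\max(z,0)$, and units with an index out of range are $0$. Take an integer $\omega\ge2\max(|\lambda|+|a|)$. Then only the ramp units of the current cell can be active, and one pass applies $\Phi$. Every upper bound below is therefore a bound for these networks, with weights in the field of the NDA's parameters.

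### 2.3 Register programs

A *register program* has finitely many labels and two real registers, initially $x=0$ and $y=\psi_g(w)$. In one step it makes finitely many tests $x\ge\xi$ and $y\ge\eta$ against constants. According to the label and the outcomes, it applies a map of the form (1) and passes to a new label. Some labels accept or reject. Equality with a constant can be tested in a few steps, by testing both a register and its negative.

**Lemma 1.** *Suppose that the registers of a program are bounded uniformly over all inputs. Then, after one initial iteration, an NDA follows the program step for step. Its parameters lie in the field generated by the program's constants. Its slopes are those of the program, together with $0$ and integer powers of $g$.*

*Proof.* Let the labels be $1,\dots,r$, with $1$ initial. Choose a power $C\ge4$ of $g$ such that $|x|,|y|\le C/4$ at all times. Represent label $i$ with registers $x,y$ by

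$$\left(\frac{i+1/2+x/C}{r+1},\ \frac12+\frac yC\right).$$

Each label occupies a vertical strip, and the change of coordinates preserves slopes. On the unused leftmost strip, apply $(x,y)\mapsto(3/(2r+2),\,1/2+y/C)$, which loads the input.

Subdivide the other cells at the points where an updated register equals $\pm C/3$. On each resulting cell, either both updated values stay in $[-C/3,C/3]$, or the cell is never visited. Give the identity branch to cells of the second kind and to the halting labels. The square now maps into itself, and a common refinement gives a product partition. ∎

#### 2.3.1 Stacks and local computations

Symbols are represented by nonzero digits in a base $P$, chosen once the program's alphabet is known. Pushing a digit $d$ on a register is $z\mapsto(d+z)/P$. Popping reads $d=\lfloor Pz\rfloor$ and applies $z\mapsto Pz-d$. A pop undoes a push for *every* real $z\in[0,1)$. We write $X,Y$ for the digit strings of $x,y$, and call a stack empty when its value is $0$. The input is read by popping $y$ in base $g$.

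We use three standard techniques.

* **Local computation.** The two stacks form a tape on which cells can be inserted at the head. A polynomial-time function of a delimited word of length $\ell$ on top of a stack can thus be computed in $\ell^{O(1)}$ steps. Whatever lies beneath, in either register, is restored exactly.
* **Carrying.** A delimited word of length $\ell$ can be kept on top of $X$ while digits are pushed or popped beneath it. Each access costs $O(\ell)$ steps, by parking the word on $Y$.
* **Counting.** A binary numeral for $n$ on one stack can be turned into $n$ copies of a digit on the other in $O(n+1)$ steps. Likewise, $n$ tally marks can be turned into a numeral. With the least significant bit on top, successive decrements or increments have constant amortized cost.

## 3 Multitape Machines to NDAs

Let $G$ be a subgroup of the positive rationals that contains $g$. A *$G$-automaton* is an NDA with rational offsets and thresholds and with slopes in $\{0\}\cup G\cup(-G)$. The NDAs built in [1] are of this kind, with $G$ generated by the size of the tape alphabet. Writing $\#$ for the letter $3$, define

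$$L=\{u\#v\#u\#v\#\ :\ u,v\in\{1,2\}^*\}.$$

A two-tape machine decides $L$ in linear time.

**Theorem 1.** *Every multitape machine is simulated in $O(T\log T)$ iterations by an NDA with parameters in $\mathbb Q(\sqrt2)$. An NDA of this kind decides $L$ in linear time.*

**Theorem 2.** *Let $G$ be a subgroup of the positive rationals containing $g$.*

*(a) If $G$ is not cyclic, every multitape machine is simulated by a $G$-automaton in at most $T^{1+o(1)}$ iterations.*

*(b) If $G$ is cyclic, every multitape machine is simulated by a $G$-automaton in $O(T^2)$ iterations, and every $G$-automaton deciding $L$ needs $\Omega(n^2)$ iterations on some input of length $4n+4$.*

The two fast simulations rest on a routine that reverses a prefix of one stack. We first show why this routine suffices, then implement it in the two settings, and finally prove the lower bound.

### 3.1 Simulation by prefix reversal

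The routine **Reverse** starts and ends with $Y$ empty, and performs

$$X=h\,w\,X_0\quad\longmapsto\quad X=h\,w^{\mathrm{rev}}X_0.\tag{3}$$

The *header* $h$ is a delimited word. It gives $|w|$ in binary and holds anything else that the caller needs, including a return address. Local variables and return addresses are always kept in headers, so routines can be called recursively.

The *size* of a call is the least $n\ge2$ with $|w|\le n$ and $|h|\le(\log n)^2$. For a given implementation, let $F(n)\ge1$ be least such that every call of size $m\le n$ takes at most $mF(n)$ steps.

Three reversals bring a segment $A$ in front of a segment $B$:

$$BA\ \to\ B^{\mathrm{rev}}A\ \to\ A^{\mathrm{rev}}B\ \to\ AB.$$

Hence a bounded number of consecutive segments below the header, whose lengths it lists, can be permuted by a bounded number of calls.

**Lemma 2.** *For each machine $M$ there are a constant $C$ and a routine, built from stack operations and Reverse, with the following behaviour. Started with $Y$ empty and a delimited input on top of $X$, it replaces the input by the final configuration of $M$, or runs forever if $M$ does. If $M$ halts, all calls to Reverse have size at most $CT$, and the routine takes at most $CT\log T\cdot F(CT)$ steps.*

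*Proof.* We define a routine $\mathrm{Run}(j)$ acting on $X=h\,w_1\cdots w_s\,X_0$. Here $w_i$ consists of the top $2^j$ symbols of stack $i$ of $M$, or of the whole stack if it is shorter. The header holds $j$, the state of $M$, the segment lengths and the return information. It is padded to length exactly $\kappa(j+1)$ for a constant $\kappa$. The routine updates the state and the words $w_i$ by $2^j$ steps of $M$. These steps read no deeper symbols, and the words keep length at most $2^{j+1}$.

For $j=0$ this is a bounded computation. For $j>0$, do the following twice.

1. Split each current word as $w_i=u_iv_i$ with $|u_i|=\min(|w_i|,2^{j-1})$. Record the lengths $|v_i|$ in $h$, and write a header $h'$ of level $j-1$ on top.
2. Permute the segments to obtain $X=h'\,u_1\cdots u_s\,h\,v_1\cdots v_s\,X_0$.
3. Call $\mathrm{Run}(j-1)$, which updates $h'$ and the $u_i$.
4. Bring $h$ up next to $h'$. This is possible because $h'$ gives the new lengths $|u_i|$ and its level determines $|h|$. Merge the headers and restore the order $h\,u_1v_1\cdots u_sv_s$.

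The first round removes at most $2^{j-1}$ symbols from each word. At the start of the second round, each word is therefore either a whole stack or has length at least $2^{j-1}$. Both recursive calls thus meet the specification. Apart from these calls, the work consists of $O(1)$ reversals of size $O(2^j)$ and local computations costing $(j+1)^{O(1)}=O(2^j)$.

To simulate $M$, measure the input by carrying a counter, in $O(T\log T)$ steps, and form the initial configuration. Let $j_0$ be least with $2^{j_0}\ge|w|+1$. Call $\mathrm{Run}(j_0),\mathrm{Run}(j_0+1),\dots$ until $M$ has halted. Before the call at level $j$ each stack has length at most $2^j$, as required.

The last level $J$ satisfies $2^J\le4T$. Counting recursive calls, level $j$ is entered at most $2^{J+1-j}\le8T/2^j$ times. Each of the $O(\log T)$ levels therefore costs $O(T\,F(CT))$ steps. ∎

Reading the Gödel code leaves $w^{\mathrm{rev}}$ on $X$ and $Y$ empty. We apply Lemma 2 to a machine that first reverses its input and then runs $M$. It remains to make $F$ small.

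### 3.2 Reversal with conjugate slopes

Moving a word from one stack to the other reverses it, and moving it back undoes the reversal. We need a second way back that preserves the order of the digits. Adding $y$ to $x$ would provide one, but this map is not diagonal. The next lemma obtains it from diagonal maps.

**Lemma 3.** *For each integer $P\ge2$ there is a routine **Add**, with constants in $\mathbb Q(\sqrt2)$ and uniformly bounded registers, with the following behaviour. Suppose that $x_0,y_0\ge0$, that $1/P\le x_0+y_0<1$, and that $n\ge0$ is the least integer with $P^ny_0\in\mathbb Z$. Then Add takes $(x_0,y_0)$ to $(x_0+y_0,0)$ in $O(n+1)$ steps. It can also be made to leave $n$ tally marks on $Y$.*

*Proof.* Write $\bar z$ for the conjugate of $z\in\mathbb Q(\sqrt2)$. Choose a power $\beta\ge P^2$ of the unit $3+2\sqrt2$, so that $\bar\beta=1/\beta$. Put $\theta=P\beta$. Then $0<\bar\theta=P/\beta\le1/P$. The set

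$$\Lambda=\{z\in\mathbb Z[\sqrt2]\ :\ 0\le z<1,\ |\bar z|\le2\theta\}$$

is finite, since bounds on $z$ and $\bar z$ bound both integer coefficients of $z$. While $y\notin\Lambda$, the routine repeats

$$d=\lfloor\theta y\rfloor,\qquad x\leftarrow\bar\theta x+d,\qquad y\leftarrow\theta y-d.\tag{4}$$

This is a diagonal step with finitely many thresholds. Let $x_t,y_t$ be the values after $t$ repetitions. By induction, $0\le y_t<1$ and $0\le x_t\le2\theta$.

Conjugate the update of $y$ and add it to the update of $x$. The digit $d$ cancels. Since $y_0$ is rational, $\bar y_0=y_0$, and so

$$x_t+\bar y_t=\bar\theta^{\,t}(x_0+y_0).\tag{5}$$

The right side lies in $[0,1]$, so $|\bar y_t|\le2\theta$. Thus $y_t\in\Lambda$ exactly when $y_t\in\mathbb Z[\sqrt2]$. Now $y_t-\theta^ty_0\in\mathbb Z[\sqrt2]$ and $\beta$ is a unit, so this happens exactly when $P^ty_0\in\mathbb Z$. The loop therefore stops at $t=n$.

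At that point the finite control knows which element $z\in\Lambda$ equals $y$. It applies $x\leftarrow x+\bar z$ and $y\leftarrow y-z$. By (5), the registers now hold $\bar\theta^{\,n}(x_0+y_0)$ and $0$.

Finally, multiply $x$ by $1/\bar\theta$ while $x<1/P$. Since $\bar\theta\le1/P\le x_0+y_0<1$, exactly $n$ multiplications occur. A tally mark can be pushed on $Y$ at each of them. ∎

**Lemma 4.** *Reverse can be implemented with constants in $\mathbb Q(\sqrt2)$ and $F(n)=O(1)$.*

*Proof.* Number the symbols used outside the routine $1,\dots,K-1$. A digit $Kd+e<K^2$ then records a pair $(d,e)$ of such symbols. Number the routine's own work symbols from $K^2$ on, and take $P$ larger than all of them.

If $|w|<|h|$, then (3) is a local computation. Otherwise, let $\hat h$ be $h$ with each digit multiplied by $K$, and proceed as follows.

1. By a local computation and counting, produce $X=wX_0$ and $Y=0^{|w|-|h|}\hat h$.
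2. Call Add. There are no carries, so the last $|h|$ digits of $w$ are now paired with the digits of $h$.
3. Move digits from $X$ to $Y$ until a digit at least $K$ is on top of $X$. By a local computation, separate the pairs, complete the transfer of $w$, and put $h$ and then a numeral for $|h|+|w|$ on $Y$.
4. Count the numeral down, pushing zeros on $X$. This gives $X=0^{|h|+|w|}X_0$ and $Y=h\,w^{\mathrm{rev}}$.
5. Call Add. The result is $X=h\,w^{\mathrm{rev}}X_0$ with $Y$ empty.

In both calls the sum is less than $1$ and has a nonzero leading digit, so Lemma 3 applies. For a call of size $n$, the local computations cost $(\log n)^{O(1)}$ and everything else costs $O(n)$. ∎

*Proof of Theorem 1.* The first assertion follows from Lemmas 1, 2 and 4.

For the second, read the input $w$ and check that it consists of four words over $\{1,2\}$, each followed by $\#$. Such a word belongs to $L$ exactly when it has two equal halves. Put $w$ on $Y$ in base $P$, with its first letter marked and $X$ empty. Add, followed by counting the tally marks, leaves $w$ on $X$ beneath a numeral for $|w|$.

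Reject if $|w|$ is odd. Otherwise write $w=w_1w_2$ with $|w_1|=|w_2|$, reverse $w_1$ and discard the header. Move symbols to $Y$ up to and including the marked one. Now $Y=w_1$ and $X=w_2$, and the two can be compared by popping. Every stage takes linear time. ∎

### 3.3 Reversal with independent rational slopes

Conjugation acts trivially on the rationals, so a different mechanism is needed. Dividing a block by a number coprime to $P$ gives a periodic base-$P$ expansion. A short window of that expansion determines the block, however far away the window lies. We use this to move a block across a long word in a few sweeps. Recovering the block from the window is a smaller multitape computation, which we simulate recursively.

#### 3.3.1 Choice of slopes

**Lemma 5.** *If $G$ is not cyclic, it contains an integer $p\ge2$ with the following property. For each power $P\ge p$ of $p$ there is a fraction $\nu=q/u\in G$, in lowest terms, with $\nu<1$, $q\ge P$ and $\gcd(q,P)=1$.*

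*Proof.* As a subgroup of a free abelian group, $G$ is free abelian. It is not cyclic, so it contains an element $r$ multiplicatively independent of $g$. Let $v_\ell$ denote the valuation at a prime $\ell$. We first find an integer $p\ge2$ in $G$, a prime $\ell\nmid p$ and an element $\gamma\in G$ with $v_\ell(\gamma)>0$.

If $v_\ell(r)\ne0$ for some $\ell\nmid g$, take $p=g$ and $\gamma=r^{\pm1}$. Otherwise, choose $\ell\mid g$ minimizing $v_\ell(r)/v_\ell(g)$, and write the minimum as $i/j$ with $j>0$. All valuations of $p=r^jg^{-i}$ are nonnegative, $v_\ell(p)=0$, and $p\neq1$ by independence. Take $\gamma=g$.

For large $e$, the number $\gamma p^{-e}$ is less than $1$, and its numerator is coprime to $p$ and divisible by $\ell$. A sufficiently high power of it serves as $\nu$. ∎

Take $P$ larger than the size of the program's alphabet. Choose an integer $c$ with $P^c\ge u$, and set

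$$\mu=\frac1{\nu P^c}\in G\cap(0,1).$$

These choices are not circular. Numerals and temporarily stored digits are written in binary, and arithmetic is done by fixed machines that receive the constants as input. The constants therefore affect the finite control but not the alphabet.

#### 3.3.2 Fetching a block

We describe a routine **Fetch** that starts and ends with $Y$ empty and performs

$$B\,A\,X_1\quad\longmapsto\quad A^{\mathrm{rev}}B\,X_1$$

on $X$, beneath a carried header containing the lengths and all loop counters. Let $A=A_1\cdots A_k$ be nonempty, and put

$$m=|B|+1,\qquad N=\sum_{i=1}^kA_iP^{i-1}.$$

The base-$P$ numeral for $N$ is $A^{\mathrm{rev}}$, and $0<N<P^k\le q^k$.

**Step 1.** Push a guard digit $1$ on $Y$, then move $B$ to $Y$. Now $y=y_0=\psi_P(B^{\mathrm{rev}}1)$, and $P^my_0$ is an integer.

**Step 2.** Multiply $y$ by $\nu$ a total of $k$ times, move $A$ to $Y$, and multiply $y$ by $\mu$ a total of $k$ times. For any starting value $z\in[0,1)$, these operations stay in $[0,1)$ and produce

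$$E(z)=\mu^kP^{-k}(N+\nu^kz)=P^{-(c+1)k}\left(\frac{Nu^k}{q^k}+z\right).\tag{6}$$

**Step 3.** Truncate $y$ to $(c+1)k+m$ digits. To do so, pop that many digits and store them on $X$, set $y$ to $0$, and push them back. Let

$$r=P^mu^kN\bmod q^k.$$

Since $P^mu^k$ is invertible modulo $q^k$, we have $0<r<q^k$. By (6), the fractional part of $P^{(c+1)k+m}E(y_0)$ is $r/q^k$. The truncated value is therefore $E(y_1)$, where

$$y_1=y_0-P^{-m}\frac r{q^k}=\psi_P(B^{\mathrm{rev}}0)+P^{-m}\,\frac{q^k-r}{q^k}\in[0,1).\tag{7}$$

**Step 4.** Undo the operations of Step 2 in reverse order, discarding the $k$ popped digits. Since $y=E(y_1)$ with $y_1\in[0,1)$, this retraces Step 2 as applied to $y_1$, and ends at $y=y_1$. By (7), we can now move $B$ back to $X$ and pop the guard digit, which has become $0$. This leaves $X=BX_1$ and $y=(q^k-r)/q^k$.

**Step 5.** Leave a copy of the header on $X$. Pop $ck$ further digits from $Y$, store them above this copy, and set $y$ to $0$. These digits form the integer $W=\lfloor P^{ck}(q^k-r)/q^k\rfloor$. Since $P^{ck}\ge q^k$,

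$$q^k-r=\left\lceil Wq^k/P^{ck}\right\rceil,\qquad N=r\,(P^mu^k)^{-1}\bmod q^k.\tag{8}$$

**Step 6.** Compute the base-$P$ digits of $N$ from (8), by applying Lemma 2 to a fixed multitape machine. Move the output to $Y$, which exposes the saved header. Then move it back beneath the header, translating it into symbols. Now $X=A^{\mathrm{rev}}BX_1$.

Suppose that $k,|B|\le n$ and the header has length $O((\log n)^2)$. Throughout Steps 1–5 we have $y\in[0,1)$, so carrying the header and updating its counters do not disturb $y$. Apart from the call to Lemma 2, Fetch takes $n(\log n)^{O(1)}$ steps.

For Step 6 we use the standard fact that multitape machines perform multiplication, division, radix conversion and modular inversion of $\ell$-bit integers in time $\ell(\log\ell)^{O(1)}$ [16, 17]. The power $P^m\bmod q^k$ takes $O(\log(m+1))$ modular multiplications. The machine of Step 6 thus runs in time $k(\log n)^{O(1)}$.

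#### 3.3.3 The recursion

*Proof of Theorem 2(a).* Consider a call to Reverse of size $n$. If $n$ is below a constant $n_0$, the finite control handles it. Otherwise put

$$\rho=2^{\lceil\sqrt{\log n}\,\rceil},$$

and cut $w$ into at most $\rho$ nonempty blocks of length at most $\lceil n/\rho\rceil$. Fetch the blocks in order, taking $B$ to be the part already processed. Each block is reversed and placed in front of its predecessors, so the result is $w^{\mathrm{rev}}$.

By Lemma 2 and the bounds for Fetch, there is a constant $a$, independent of $n_0$, such that the following hold for large $n$. Every nested call to Reverse has size at most $n(\log n)^a/\rho$, and the total number of steps divided by $n$ is at most

$$\rho(\log n)^a+(\log n)^a\,F\!\left(\frac{n(\log n)^a}{\rho}\right).\tag{9}$$

Choose $n_0$ so that these bounds hold, and $(\log n)^a<\rho$, for all $n\ge n_0$. Nested calls then have smaller size, so the recursion terminates and $F$ is finite.

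Fix $\varepsilon>0$. Since $\rho=n^{o(1)}$ and $\rho$ outgrows every power of $\log n$, there is $n_1\ge n_0$ such that, for $n\ge n_1$,

$$\rho(\log n)^a\le\tfrac12n^\varepsilon,\qquad(\log n)^a\big((\log n)^a/\rho\big)^\varepsilon\le\tfrac12.$$

Induction using (9) gives $F(n)\le F(n_1)\,n^\varepsilon$ for all $n\ge2$. The program does not depend on $\varepsilon$, so $F(n)=n^{o(1)}$.

All slopes used lie in $G\cup\{0\}$, all constants are rational, and the registers stay in $[0,1)$. Lemmas 1 and 2 complete the proof. ∎

### 3.4 NDAs with a single base

Now let $G$ be cyclic. Its generator $b>1$ is rational and has the integer $g$ as a power, so $b$ is an integer. The upper bound in Theorem 2(b) follows by running the one-tape simulation of [7] on two stacks and applying Lemma 1. We turn to the lower bound.

#### 3.4.1 Reduction to two stacks

**Lemma 6.** *If $G$ is cyclic, a deterministic two-stack machine simulates $\tau$ iterations of a $G$-automaton on input $w$ in $O(1+|w|+\tau)$ steps.*

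*Proof.* Let $D$ be a common denominator of the offsets and thresholds. Represent each coordinate $z$ by

$$Dz=i+\sigma\,\psi_b(d_1\cdots d_r),\qquad i\in\mathbb Z,\quad\sigma=\pm1,$$

where $r=0$ or $d_r\ne0$. The digits are kept on a stack. The integer $i$ is bounded, so it is kept in the finite control together with $\sigma$. Two sweeps convert the input to this form.

The scaled thresholds are integers. The current cell is therefore determined by the values of $i$ and $\sigma$ and by which stacks are empty. Adding an offset or changing sign affects only the control.

Multiplication by $b$ pops $d_1$, taken as $0$ on an empty stack, and replaces $i$ by $bi+\sigma d_1$. For division by $b$, write $i=bi'+\sigma d$ with $0\le d<b$. Replace $i$ by $i'$, and push $d$ unless $d=0$ and the stack is empty. Multiplication by $0$ resets $i$ and empties the stack, at a cost charged to earlier pushes. ∎

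#### 3.4.2 Cuts in a computation

Fix a deterministic two-stack machine deciding $L$. We may assume that each transition makes at most one push or pop, and that both stacks, including their bottom markers, are emptied before the unique accepting state is entered.

Add a nondeterministic finite-state *prelude*. It pushes on $Y$ a bottom marker and then an arbitrary input $u_1\#u_2\#u_3\#u_4\#$ with $u_i\in\{1,2\}^*$, last letter first. It does not touch $X$. It opens and closes each field $u_i$ by special transitions. Let $I_i$ be the interval of steps from the opening to the closing of field $i$, inclusive.

A sequence of transitions from the initial state to the accepting state is a valid *run* exactly when, for each stack, its pushes and pops can be paired as follows. Each push is paired with a later pop of the same symbol, and no two pairs interleave. We call these pairs *arcs*. The input loaded by any run belongs to $L$.

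The *graph* of a run has the steps as vertices. Its edges are the arcs and the pairs of consecutive steps, so every degree is at most $3$.

**Lemma 7.** *There is a constant $K>1$ such that, for every integer $c\ge1$, at most $K^c$ words $u$ have the following property: for some $v$, in the run on $u\#v\#u\#v\#$, at most $c$ edges separate $I_1$ from $I_3$. The same holds with $u,v$ exchanged and with $I_2,I_4$ in place of $I_1,I_3$.*

*Proof.* Take a set $S$ of steps that contains $I_1$, avoids $I_3$ and has at most $c$ outgoing edges. A *phase* is a maximal interval of steps on one side of this cut. There are at most $c+1$ phases. The *signature* of the cut records two things:

1. for each phase in order, its side, its initial state, and the sequence of its stack operations that are endpoints of cut arcs;
2. for each stack, the pairs of distinct phases joined by an arc.

The first item is a word of length $O(c)$ over a fixed alphabet. It determines how the listed operations are paired, since a bracket word has only one non-interleaving pairing. The second item consists of two non-crossing simple graphs on at most $c+1$ ordered points. Each has at most $2(c+1)$ edges, and is determined by the numbers of edges leaving each point to the left and to the right. Hence there are at most $K^c$ signatures for some constant $K$.

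Suppose that runs $\pi,\pi'$, with first fields $u,u'$, have cuts with the same signature. Call the side containing $I_1$ the inside. Concatenate, in phase order, the inside phases of $\pi$ and the outside phases of $\pi'$. The states match at the junctions. Pair the stack operations using the inside arcs of $\pi$, the outside arcs of $\pi'$ and the common cut arcs.

We check that two arcs of the same stack cannot interleave.

* If neither is an outside arc, their endpoints occur in the same order as in $\pi$.
* If neither is an inside arc, their endpoints occur in the same order as in $\pi'$.
* If an inside arc interleaved with an outside arc, the four endpoints would lie in four distinct phases. By item 2, $\pi$ has an arc of the same stack joining those two outside phases. That arc would interleave with the inside arc in $\pi$, which is impossible.

The concatenation is thus a run. It contains $I_1$ from $\pi$ and $I_3$ from $\pi'$, so its first field is $u$ and its third is $u'$. Its input belongs to $L$, and therefore $u=u'$. The argument for $v$ is the same. ∎

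#### 3.4.3 The quadratic bound

*Proof of the lower bound in Theorem 2(b).* Apply Lemma 6 to a $G$-automaton deciding $L$. For large $n$, put $c=\lfloor(n-1)/\log_2K\rfloor$, so that $K^c<2^n$. Choose $u,v\in\{1,2\}^n$ outside the respective exceptional sets of Lemma 7, and consider the run on $u\#v\#u\#v\#$. By Menger's theorem, its graph contains $c$ edge-disjoint paths from $I_1$ to $I_3$, and also $c$ edge-disjoint paths from $I_2$ to $I_4$.

Draw the steps in order on a line, with the arcs of $X$ as semicircles above it and those of $Y$ below it. This is a plane drawing with no arc above the prelude.

Take one path from each family, and close each by an upper semicircle joining its endpoints. The endpoints alternate along the prelude, so the two semicircles cross exactly once. They meet the drawing only at their ends. Two closed plane curves cannot have a single transversal crossing as their only intersection. The two paths therefore share a vertex.

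A vertex lies on at most three paths of each family, so the run has at least $c^2/9=\Omega(n^2)$ steps. If the automaton takes $\tau$ iterations, the run has $O(n+\tau)$ steps by Lemma 6. Hence $\tau=\Omega(n^2)$. ∎

## 4 Discussion

We have shown that the architecture of [1] simulates multitape machines in almost linear time. Among groups of rational slopes containing the input base, the optimal exponent is $2$ for the cyclic groups and $1$ for all others. For example, with $g=4$, admitting the slope $3$ alongside the powers of $2$ lowers the cost from $T^2$ to $T^{1+o(1)}$. Only one of the two configuration units needs the second base.

The results also limit the symbolic read-out of learned weights envisaged in [1]. The network of Theorem 1 decides $L$ in linear time. By Section 3.4, every two-stack machine for $L$ needs quadratic time. This includes one-tape machines, Generalized Shifts [3] and the versatile shifts of [5]. No read-out into these models can therefore preserve running time for all networks of the form (2). Rational weights already give a gap from $n^{1+o(1)}$ to $n^2$.

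The constructions rely on exact arithmetic, as does that of [1]. They simulate whole computations and do not follow the machine step for step. We have not tried to minimize the two intermediate layers, whose size depends on the machine. Two questions remain open here. One is whether rational slopes can achieve polylogarithmic slowdown. The other is whether the factor $\log T$ in Theorem 1 can be reduced, as it has been for two tapes [12].
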